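# Nearly Tight Bounds on the Conditioning of the ALD Basis for Online Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate linear dependence (ALD) condition stores an example when its squared distance from the span of the stored examples exceeds a threshold $\alpha$. Efficient algorithms for online kernel regression treat the stored examples as a nearly orthogonal basis and invert their kernel matrix. We study how small the least eigenvalue of this matrix can be. If $m$ of $T$ examples are stored, an adversarial order can make it $\alpha^{\Theta(m)}$. We prove that shuffling the data replaces this exponent by its square root, up to logarithmic factors. For every normalized kernel and every data set, a random order gives at least $\alpha^{O(\sqrt{m\ln(\mathrm eT/m)})}$ with probability $0.99$. Conversely, for polynomially small $\alpha$, there are data sets on which almost every order gives at most $\alpha^{\Omega(\sqrt{m/\ln m})}$. The same bounds govern the accuracy with which the kernel must be evaluated. In an adversarial order, an exponentially small error in one kernel value can turn constant regret into linear regret.

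## 1 Introduction

In online kernel regression, a learner receives an instance $\mathbf x_t$, predicts $\hat y_t$, and then observes $y_t$. It competes with a hypothesis $f$ in a reproducing kernel Hilbert space $\mathcal H$ through the regret
$$\mathrm{Reg}(f)=\sum_{t=1}^T(\hat y_t-y_t)^2-L(f),\qquad L(f)=\sum_{t=1}^T(f(\mathbf x_t)-y_t)^2 .$$
Storing every example is expensive, so efficient learners keep a small dictionary. The dictionary can be sampled by leverage scores (Calandriello et al., 2017) or selected by the ALD condition (Csató & Opper, 2002; Engel et al., 2004). The size of the ALD dictionary is controlled by the eigenvalues of the kernel matrix (Sun et al., 2012; Li & Liao, 2023b). Building on this, Li & Liao (2023a) designed AOGD-ALD and NONS-ALD, which have nearly optimal regret and $o(T)$ cost per round when the eigenvalues decay quickly.

Li & Liao (2023a) describe the dictionary as a nearly orthogonal basis, and both of their algorithms invert its kernel matrix. Their analysis assumes exact arithmetic, and their experiments use randomly permuted data. However, the ALD condition only separates each stored example from the *earlier* ones. Triangular matrices with large diagonal entries can be exponentially ill-conditioned (Kahan, 1966), but the classical examples depend on a carefully chosen order. This leads to the following question.

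*How close to orthogonal is the ALD basis, and how much does shuffling the data help?*

### 1.1 Main Results

Let $\mathbf K_S$ be the kernel matrix of the final dictionary $S$, and let
$$\chi(S)=\ln\frac1{\lambda_{\min}(\mathbf K_S)} .$$
An orthonormal basis has $\chi=0$. Suppose that at most $m$ examples can be stored. In an arbitrary order, the worst case is $\chi=\Theta(m\ln\frac1\alpha)$. For a random order we prove two bounds.

1. Every data set satisfies $\chi=O\big(\sqrt{m\ln(\mathrm eT/m)}\,\ln\frac1\alpha\big)$ with probability $0.99$ (Theorem 4.1).
2. For $\alpha\le m^{-80}$, some data set of $m$ examples satisfies $\chi=\Omega\big(\sqrt{m/\ln m}\,\ln\frac1\alpha\big)$ with probability $1-O(1/m)$ (Theorem 4.5).

For $T=m$ the two bounds differ by a factor of $O(\sqrt{\ln m})$. Thus shuffling improves the worst case substantially, but it does not make the condition number polynomial or even quasi-polynomial. Table 1 collects the results.

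| Condition | Arbitrary order | Random order, upper bound | Random order, lower bound |
|---|---|---|---|
| any spectrum, $\alpha\le T^{-80}$ | $\Theta(T\ln\frac1\alpha)$ (classical) | $O(\sqrt T\ln\frac1\alpha)$ | $\Omega(\sqrt{T/\ln T}\ln\frac1\alpha)$ |
| $\lambda_i\le Ti^{-p}$, $p>4$, $\alpha=1/T$ | $\Theta(T^{2/p})$ | $O(T^{1/p}\ln^{3/2}T)$ | $\Omega(T^{1/(p+160)})$ |

*Table 1. The value of $\chi(S)$ on the worst data set. The $\lambda_i$ are the eigenvalues of the full kernel matrix. The second row is the regime in which AOGD-ALD has sublinear complexity.*

### 1.2 Technical Contributions

The stored examples are not exchangeable, because each has passed a test that depends on the previous ones. Our first contribution is a deterministic inequality that replaces exchangeability. It says that a fixed example can threaten to enlarge $\mathrm{tr}(\mathbf K_S^{-1})$ during only a short part of the growth of this trace. In a random order, the next stored example is uniform among the remaining candidates. Averaging the inequality therefore bounds the sum of the *squares* of the expected growth rates, which gives the square root.

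Our second contribution is a data set that releases the columns of a Jordan block in the correct order, for almost every order of arrival. The columns are hidden by threshold secret sharing with increasing thresholds. This idea comes from Shamir (1979) and from priority encoding transmission (Albanese et al., 1996). The difficulty here is that every example that enlarges the span must pass the ALD test. We certify this by solving a random linear system in an order that prevents its solution from growing.

## 2 Preliminary and Problem Setting

Let $\kappa$ be a positive semidefinite kernel with $\kappa(\mathbf x,\mathbf x)=1$, so that $\phi_t=\kappa(\mathbf x_t,\cdot)$ is a unit vector. We identify examples with their indices in $[T]$. Let $\lambda_1\ge\dots\ge\lambda_T$ be the eigenvalues of the kernel matrix $\mathbf K$. Throughout, $0<\alpha\le1/2$. Our lower bounds use the linear kernel on a unit sphere.

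### 2.1 The ALD Condition

Let $S_t$ be the dictionary before round $t$, with $S_1=\emptyset$. The residual of the new example is
$$\alpha_t=\mathrm{dist}^2\big(\phi_t,\mathrm{span}\{\phi_s:s\in S_t\}\big)=\mathbf K_{tt}-\mathbf K_{tS_t}\mathbf K_{S_t}^{-1}\mathbf K_{S_tt}.\tag{1}$$
The example is stored if $\alpha_t>\alpha$ and discarded otherwise. The condition number of $\mathbf K_S$ lies between $\mathrm e^{\chi(S)}$ and $|S|\mathrm e^{\chi(S)}$. By eigenvalue interlacing, $\chi$ never decreases as the dictionary grows.

Following Sun et al. (2012), call a sequence of examples *$\alpha$-compatible* if each has squared distance greater than $\alpha$ from the span of the earlier ones. The ALD dictionary is such a sequence.

**Lemma 2.1** (cf. Li & Liao, 2023b). *If $\lambda_i\le R_0i^{-p}$ for all $i$, then every $\alpha$-compatible sequence has length $J\le\mathrm e(R_0/\alpha)^{1/p}$.*

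Indeed, its Gram determinant is at least $\alpha^J$ and at most $\prod_{i\le J}\lambda_i\le(R_0(\mathrm e/J)^p)^J$.

### 2.2 Inexact Kernel Values

An *$\eta$-perturbation* is a symmetric matrix $\hat{\mathbf K}$ with $\max_{s,t}|\hat{\mathbf K}_{st}-\mathbf K_{st}|\le\eta$. It is indexed by the examples and fixed before any shuffling. The *inexact run* evaluates the last expression in (1) with $\hat{\mathbf K}$, obtains $\hat\alpha_t$, and stores the example if $\hat\alpha_t>\alpha$. All other arithmetic is exact. The matrix $\hat{\mathbf K}_{S_t}$ is positive definite because its pivots are positive. In an inexact run, $\alpha_t$ denotes the true residual with respect to the dictionary actually held.

A *dictionary learner* accesses $\mathbf x_t$ only through its kernel values with itself and with the ALD dictionary. NONS-ALD is such a learner. So is AOGD-ALD until its dictionary reaches a cap $B_0\ge\sqrt T-2$.

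## 3 Running ALD in an Arbitrary Order

This section gives the baseline against which shuffling is measured.

### 3.1 Conditioning Bound

**Theorem 3.1.** *In every order,*
$$\chi(S)\le\min\Big\{1+(|S|-1)\ln\frac1\alpha,\ \sum_{i:\lambda_i>\alpha}\ln\frac{\lambda_i}\alpha\Big\}.$$
*If $\lambda_i\le R_0i^{-p}$, then $\chi(S)\le p(R_0/\alpha)^{1/p}$. For $\alpha\le1/4$, some sequence of $m$ examples has $\chi(S)\ge(m-1)\ln\frac1{4\alpha}$.*

Under exponential eigenvalue decay with $\alpha=1/\mathrm{poly}(T)$, the sum is $O(\ln^2T)$. We therefore concentrate on slower decay.

### 3.2 Regret Bound

The bound for polynomial decay is attained, and the ill-conditioning can harm prediction.

**Theorem 3.2.** *Let $p\ge1$, $\alpha\le1/40$ and $m=\lfloor(T/(120\alpha))^{1/p}\rfloor-2$. Suppose that $2\le m\le T/2-1$. There is a random sequence of examples with nonnegative kernel values, $|y_t|\le1$ and $\lambda_i\le Ti^{-p}$, and an $f$ with $\|f\|_{\mathcal H}=1$ and $L(f)=0$, such that:*

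1. *$\chi(S)\ge(m-1)\ln4$.*
2. *After one off-diagonal kernel value is changed by at most $4^{-(m-2)}$, every dictionary learner has $\mathbb E[\mathrm{Reg}(f)]\ge3^{-p}T/8$.*

Take $p>4$ and $\alpha=1/T$. With exact kernel values, AOGD-ALD has regret $O(1)$ on this sequence (Li & Liao, 2023a, Theorem 3.2). With $\Omega(T^{2/p})$ correct bits in every kernel value, its regret can be $\Omega(T)$.

### 3.3 Comparison with Previous Results

Theorem 3.1 combines the determinant argument behind Lemma 2.1 with a classical bidiagonal example, and we do not claim these ingredients as new. Honeine (2014) studies condition numbers of dictionaries in which each element is far from the span of *all* the others. That property implies $\mathrm{tr}(\mathbf K_S^{-1})\le|S|/\alpha$, but the sequential test (1) does not enforce it. Strong rank-revealing factorizations (Gu & Eisenstat, 1996) obtain polynomial bounds by exchanging columns, which requires access to discarded examples.

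## 4 Running ALD in a Random Order

We now fix a data set and present it in a uniformly random order.

### 4.1 Upper Bound

Define
$$B(\alpha,m,\delta)=15\ln\frac2\alpha\cdot\sqrt{m\Big(2+\ln\frac{2T}{m\delta}\Big)} .$$

**Theorem 4.1.** *Let $\delta\in(0,1)$, and let the integer $m\le T$ bound the length of every $\alpha$-compatible sequence. With probability at least $1-\delta$,*
$$\chi(S)\le\ln\mathrm{tr}(\mathbf K_S^{-1})\le B(\alpha,m,\delta).$$

One may always take $m=T$. The theorem also covers i.i.d. data, by conditioning on the unordered sample.

To state the main lemma, let $s_1,\dots,s_J$ be an $\alpha$-compatible sequence. Let $H_j$ be the trace of the inverse kernel matrix of $s_1,\dots,s_j$. For any example $x$, let $r_j(x)$ be its residual with respect to these $j$ examples, and let $\boldsymbol\beta_j(x)$ be the coefficient vector of its projection onto their span. Put
$$\gamma_j=\ln\frac{H_{j+1}}{H_j},\qquad u_j(x)=\ln\Big(1+\frac{\|\boldsymbol\beta_j(x)\|^2}{H_j\,r_j(x)}\Big).$$
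Here $\gamma_j$ is the growth that actually occurs. Up to a term that telescopes, $u_j(x)$ is the growth that would occur if $x$ were stored next.

**Lemma 4.2.** *If $1\le\ell<J$ and $r_\ell(x)>\alpha$, then*
$$\sum_{j=1}^{\ell}\gamma_j\,u_j(x)\le10\ln^2\frac2\alpha .$$

In a random order, the conditional mean of $\gamma_j$ is at least the average $\bar u_j$ of $u_j$ over the remaining candidates. Lemma 4.2 thus controls a weighted sum of the $\bar u_j^2$, whereas the total growth is about $\sum_j\bar u_j$.

The argument also applies to an inexact run.

**Corollary 4.3.** *Let the integer $m\le T$ bound the length of every $(\alpha/2)$-compatible sequence, and let*
$$\eta\le\frac{\alpha}{12m}\,\mathrm e^{-B(\alpha/2,m,\delta)} .$$
*For every $\eta$-perturbation, with probability at least $1-\delta$, the inexact run satisfies $|\hat\alpha_t-\alpha_t|\le\alpha/2$ for all $t$.*

### 4.2 A Hard Data Set

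The construction has $n$ *levels* and $G=kn$ *groups*, where $k$ is a multiple of 16. Each group contains $N=128n$ examples, so there are $T_0=128kn^2$ examples in total. Fix $\epsilon\in(0,1)$.

Draw $d_1,\dots,d_G$ independently and uniformly from $\{n+1,\dots,N\}$. The ambient space is the orthogonal sum
$$\mathcal E=\mathrm{span}(e_1,\dots,e_n)\oplus\bigoplus_{j=1}^nW_j\oplus\bigoplus_{b=1}^GV_b,\qquad W_j=\mathbb R^{kj-1},\quad V_b=\mathbb R^{d_b-n},$$
where $e_1,\dots,e_n$ are orthonormal. Set $e_0=0$.

**Levels.** Level $j$ is the range of the map $P_j:\mathbb R\oplus W_j\to\mathcal E$ given by
$$P_j(z,\mathbf z')=z\,(e_{j-1}+\epsilon e_j)+\mathbf z' .$$
It has dimension $kj$ and contains the $j$-th column of a Jordan block.

**Groups.** Draw independent standard Gaussian vectors $\mathbf g_{b,j}\in\mathbb R^{kj}$. Group $b$ holds the *share* $P_j\mathbf g_{b,j}$ of level $j$. Define $Q_b:\mathbb R^n\oplus V_b\to\mathcal E$ by
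$$Q_b(\xi_1,\dots,\xi_n,\boldsymbol\xi')=\sum_{j=1}^n\xi_jP_j\mathbf g_{b,j}+\boldsymbol\xi' .$$

**Examples.** Each example of group $b$ is $\psi/\|\psi\|$, where $\psi=Q_b\boldsymbol\xi$ and $\boldsymbol\xi\in\mathbb R^{d_b}$ is a fresh standard Gaussian vector.

The private space $V_b$ hides the shares of group $b$ until enough of its examples have arrived. Level $j$ enters the span once *any* $kj$ groups have revealed their shares. Hence the levels enter in increasing order, whichever groups finish first. The random dimensions $d_b$ spread out the finishing times, so that two levels do not enter at once.

**Lemma 4.4.** *Suppose that $k\ge48\ln T_0$, and fix any order of the $T_0$ indices. Almost surely the examples span $\mathcal E$. With probability at least $1-6/T_0$ over the construction, each example either lies in the span of its predecessors or has squared distance at least $\epsilon^2T_0^{-20}$ from that span.*

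### 4.3 Lower Bound

For a small enough threshold, Lemma 4.4 forces ALD to store a basis of $\mathcal E$. Yet all examples are exponentially close to one hyperplane of $\mathcal E$.

**Theorem 4.5.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $m$ and every $\alpha\le m^{-80}$, put $\eta=\alpha^{c\sqrt{m/\ln m}}$. There are $m$ unit vectors and an $\eta$-perturbation of their kernel matrix such that, with probability at least $1-14/m$ over a uniformly random order:*

1. *The exact run has $\lambda_{\min}(\mathbf K_S)\le\eta$.*
2. *The inexact run discards an example with true residual $\alpha_t\ge\sqrt\alpha$.*

We have not optimized the exponent 80. Rescaling the construction reaches the threshold used by AOGD-ALD.

**Corollary 4.6.** *Fix $p\ge1$ and let $\alpha=1/T$. For every data set with $\lambda_i\le Ti^{-p}$, a random order gives $\chi(S)=O(T^{1/p}\ln^{3/2}T)$ with probability at least $1-1/T$. For some such data set with nonnegative kernel values, it gives $\chi(S)=\Omega(T^{1/(p+160)})$ with probability $1-o(1)$.*

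### 4.4 Comparison with More Results

Sun et al. (2012) analyze ALD on i.i.d. data, and bound the size of the dictionary. To our knowledge, the only general bound on its conditioning previously available in a random order was the determinant bound of Theorem 3.1, which is linear in $m$.

Rules that drop columns with a small residual also appear in QR factorization (Sid-Lakhdar et al., 2022). Our theorems apply directly to Gram–Schmidt with a fixed drop tolerance on shuffled unit columns. For Gaussian elimination, Shah & Urschel (2026) use a Jordan block to show that randomized partial pivoting can have nearly exponential growth. There the columns are eliminated in a fixed order. Theorem 4.1 rules out such behavior for shuffled ALD at inverse-polynomial thresholds.

**Remark 4.7.** These results concern the unregularized test (1), and do not contradict the exact-arithmetic theorems of Li & Liao (2023a). The usual diagonal jitter avoids the ill-conditioning: the matrix $\hat{\mathbf K}+2T\eta\mathbf I$ lies between $\mathbf K+T\eta\mathbf I$ and $\mathbf K+3T\eta\mathbf I$. Theorem 4.5 shows that shuffling cannot replace such a safeguard. Unlike Theorem 3.2, it makes no claim about regret.

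## 5 Conclusion

We have determined, up to logarithmic factors in the exponent, how ill-conditioned the ALD basis can be on shuffled data at polynomially small thresholds. The exponent is about $\sqrt m$, compared with $m$ in an arbitrary order. It remains open to remove the logarithmic gap, to treat larger thresholds, and to find the exact exponent under polynomial decay or for a fixed kernel such as the Gaussian kernel.

## Appendix

We use the following fact several times. If $(\phi_s)_{s\in S}$ is a basis of a space containing $v\ne0$, then
$$\lambda_{\min}(\mathbf K_S)\le\frac{\sum_{s\in S}\langle v,\phi_s\rangle^2}{\|v\|^2}.\tag{2}$$
This holds because $\mathbf K_S$ has the same eigenvalues as the operator $\sum_{s\in S}\phi_s\phi_s^\top$ on that space.

## A Proof of Theorem 3.1

Let $J=|S|$. The case $J=1$ is trivial. The determinant of $\mathbf K_S$ is the product of the residuals of the stored examples, so it is at least $\alpha^{J-1}$.

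Since $\mathrm{tr}\,\mathbf K_S=J$, the product of the largest $J-1$ eigenvalues is at most $(J/(J-1))^{J-1}\le\mathrm e$. By interlacing, it is also at most $\prod_{i<J}\lambda_i$. Dividing the determinant by this product gives both bounds. Under polynomial decay, put $z=(R_0/\alpha)^{1/p}$. The sum is then at most $p\int_0^z\ln(z/x)\,dx=pz$.

For the last claim, take orthonormal vectors $e_j$, and let $\phi_1=e_1$ and $\phi_j=\sqrt{1-2\alpha}\,e_{j-1}+\sqrt{2\alpha}\,e_j$ for $2\le j\le m$. Every example is stored. Put $\rho=\sqrt{(1-2\alpha)/(2\alpha)}$ and $v=\sum_j(-\rho)^{j-1}e_j$. Then $\langle v,\phi_1\rangle=1$, and $\langle v,\phi_j\rangle=0$ for $j\ge2$. By (2), $\lambda_{\min}(\mathbf K_S)\le\rho^{-2(m-1)}\le(4\alpha)^{m-1}$. ∎

## B Proof of Theorem 3.2

Let $\omega,w,e_1,\dots,e_m$ be orthonormal. Put $a=20\alpha$ and $b=3^{-p}/4$. Let $\psi_1=e_1$ and $\psi_j=(2e_{j-1}+e_j)/\sqrt5$ for $2\le j\le m$.

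The sequence starts with $\omega$, followed by the chain $\sqrt{1-a}\,\omega+\sqrt a\,\psi_j$ for $j=1,\dots,m$. These examples have label 0. Each remaining example is
$$\phi_t=\sqrt{1-2b}\,\omega+\sqrt b\,(e_m+\sigma_tw),\qquad y_t=\sigma_t\sqrt b,$$
with independent uniform signs $\sigma_t$. All inner products are nonnegative, and $f=w$ has zero loss.

**Eigenvalues.** The Gram matrix of the $\psi_j$ is tridiagonal and has norm at most 3. Apply the min–max principle to $\sum_t\phi_t\phi_t^\top$ on $\omega^\perp$ and on $\{\omega,e_m,w\}^\perp$. This gives $\lambda_2\le3a+2bT$ and $\lambda_4\le3a$. Also $\lambda_1\le T$, and the rank is at most $m+2$. Since $3a\le\frac12T(m+2)^{-p}$ and $2bT=\frac12T3^{-p}$, we have $\lambda_i\le Ti^{-p}$ for all $i$.

**The exact run.** The residuals of the chain are at least $a/5=4\alpha$, so the first $m+1$ examples are stored. Applying (2) to them with $v=\sum_j(-2)^{j-1}e_j$ proves the first claim.

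**The inexact run.** Define $\theta_m=1/2$ and $\theta_j=\theta_{j+1}/(4+\theta_{j+1})$ for $2\le j<m$. Then $\theta_2\le4^{-(m-2)}$. In the kernel value of the first two chain examples, replace $\langle\psi_1,\psi_2\rangle=\sqrt{4/5}$ by $\sqrt{(4+\theta_2)/5}$. The kernel value changes by at most $\theta_2$.

After $\omega$ is eliminated, the matrix of the chain is tridiagonal. Its first pivot is $a$. Its $j$-th pivot is $a(1-\theta_j)/5$ for $j\ge2$, because
$$1-\frac{4/25}{(1-\theta_j)/5}=\frac{1-\theta_{j+1}}5 .$$
All pivots are at least $a/10=2\alpha$, so the whole chain is stored. The last pivot equals $a/10$.

Now consider a later example. After $\omega$ is eliminated, its diagonal entry is $2b$. Its only nonzero entry against the chain is $\sqrt{ab/5}$, in the last position. Hence
$$\hat\alpha_t=2b-\frac{ab/5}{a/10}=0,$$
and it is discarded. Its kernel values with the dictionary do not depend on $\sigma_t$, so $\hat y_t$ is independent of $\sigma_t$. Each of these at least $T/2$ rounds has expected loss at least $b$. ∎

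## C Proof of Lemma 4.2

Write $\Lambda=\ln(2/\alpha)>1$. Let $q_1,\dots,q_J$ be the Gram–Schmidt basis of $\phi_{s_1},\dots,\phi_{s_J}$. Let $\mathbf c_k\in\mathbb R^J$ be the coefficient vector of $q_k$ in the basis $(\phi_{s_i})$. Then, with $H_0=0$,
$$H_j=\sum_{k\le j}\|\mathbf c_k\|^2,\qquad\boldsymbol\beta_j(x)=\sum_{k\le j}\langle\phi_x,q_k\rangle\mathbf c_k .$$
One Gram–Schmidt step gives the standard recursion (see, e.g., Damle, 2026)
$$H_1=1,\qquad H_{j+1}=H_j+\frac{1+\|\boldsymbol\beta_j(s_{j+1})\|^2}{r_j(s_{j+1})}.\tag{3}$$
By Cauchy–Schwarz, $\|\boldsymbol\beta_j(x)\|^2\le H_j(1-r_j(x))$. Together with (3) and $H_j\ge1$, this yields
$$u_j(s_{j+1})\le\gamma_j\le\Lambda,\qquad u_j(x)\le\Lambda\ \text{ whenever }r_j(x)>\alpha.\tag{4}$$

Fix $x$. Write $r_k=r_k(x)$ with $r_0=1$, and put
$$a_k=\langle\phi_x,q_k\rangle^2=r_{k-1}-r_k,\qquad\tau_k=\ln H_k .$$
We use the weighted Cauchy–Schwarz step from the usual proof of Hardy's inequality. Since $(H_k-H_{k-1})/\sqrt{H_k}\le2(\sqrt{H_k}-\sqrt{H_{k-1}})$,
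$$\frac{\|\boldsymbol\beta_j(x)\|^2}{H_j}\le\frac1{H_j}\Big(\sum_{k\le j}\frac{\|\mathbf c_k\|^2}{\sqrt{H_k}}\Big)\Big(\sum_{k\le j}a_k\sqrt{H_k}\Big)\le2\sum_{k\le j}a_k\,\mathrm e^{-(\tau_j-\tau_k)/2}.$$

Call $k\le j$ *recent* for $j$ if $\tau_j-\tau_k\le3\Lambda$, and *old* otherwise. The recent indices form an interval $(j',j]$, and their $a_k$ sum to $r_{j'}-r_j$. For $y,z\ge0$ we have $\ln(1+2y+z)\le2\ln(1+y)+z$. Since $r_j>\alpha$ for $j\le\ell$, it follows that
$$u_j(x)\le2\sum_{k\text{ recent}}\ln\frac{r_{k-1}}{r_k}+\frac2\alpha\sum_{k\text{ old}}a_k\,\mathrm e^{-(\tau_j-\tau_k)/2}.\tag{5}$$

Multiply (5) by $\gamma_j=\tau_{j+1}-\tau_j$, sum over $j\le\ell$, and exchange the sums. Fix $k$. By (4), the $\gamma_j$ for which $k$ is recent sum to at most $4\Lambda$. For the other $j$, (4) gives
$$\sum_{j:\,k\text{ old}}\gamma_j\,\mathrm e^{-(\tau_j-\tau_k)/2}\le\mathrm e^{\Lambda/2}\int_{3\Lambda}^\infty\mathrm e^{-s/2}\,ds=2\mathrm e^{-\Lambda}=\alpha .$$
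Finally, $\sum_{k\le\ell}\ln(r_{k-1}/r_k)\le\Lambda$ and $\sum_ka_k\le1$. Hence $\sum_{j\le\ell}\gamma_ju_j(x)\le8\Lambda^2+2\le10\Lambda^2$. ∎

## D Proof of Theorem 4.1

We prove the bound for a wider class of processes, which is needed for Corollary 4.3. A *uniform process with threshold $\alpha$* picks examples $s_1,s_2,\dots$ using sets $[T]=A_0\supseteq A_1\supseteq\cdots$ such that:

- $A_j$ is determined by $s_1,\dots,s_j$, and $r_j(x)>\alpha$ for every $x\in A_j$.
- Given $s_1,\dots,s_j$, the example $s_{j+1}$ is uniform in $A_j$.

The process stops at the first $J$ with $A_J=\emptyset$. Its output is $\alpha$-compatible, so $J\le m$. The sizes $N_j=|A_j|$ strictly decrease, because $s_{j+1}\in A_j\setminus A_{j+1}$.

ALD in a random order is such a process, with $A_j=\{x:r_j(x)>\alpha\}$. Indeed, residuals only decrease, so no member of $A_j$ has arrived when $s_j$ is stored. The next stored example is the first member of $A_j$ to arrive.

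Put $\Lambda=\ln(2/\alpha)$ and $D=2+\ln\frac{2T}{m\delta}$. If $D>m$, then (4) gives $\ln H_J\le m\Lambda\le\Lambda\sqrt{mD}$. So assume $D\le m$. All sums over $j$ below run over $1\le j<J$.

**Step 1: reduction to $u_j$.** Let $Y_j=u_j(s_{j+1})$ and $R_j=\sum_{k\le j}1/r_{k-1}(s_k)$. By (3), $R_j\le H_j$ and
$$\gamma_j\le Y_j+\ln\Big(1+\frac1{H_j\,r_j(s_{j+1})}\Big)\le Y_j+\ln\frac{R_{j+1}}{R_j}.$$
Since $R_1=1$ and $R_J\le m/\alpha$,
$$\ln H_J\le\ln\frac m\alpha+\sum_jY_j.\tag{6}$$

**Step 2: a pathwise bound.** Define the nonincreasing weight $w(N)=1/\max\{N,\sqrt{Nm}\}$, and put
$$X_j=w(N_j)\,\gamma_j\sum_{x\in A_j}u_j(x).$$
For $x\in A_1$, let $\ell(x)$ be the last $j$ with $x\in A_j$. List these examples in nonincreasing order of $\ell(x)$. The $i$-th one has $N_{\ell(x)}\ge i$. By Lemma 4.2,
$$\sum_jX_j\le10\Lambda^2\sum_{x\in A_1}w(N_{\ell(x)})\le10\Lambda^2\sum_{i=1}^Tw(i)\le10\Lambda^2\Big(2+\ln\frac Tm\Big).\tag{7}$$

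**Step 3: conditional means.** Let $\mathbb E_j$ denote expectation given $s_1,\dots,s_j$, and let $\bar u_j=N_j^{-1}\sum_{x\in A_j}u_j(x)$. By uniformity and (4),
$$\mathbb E_jY_j=\bar u_j,\qquad\mathbb E_jX_j\ge w(N_j)N_j\bar u_j^2,\qquad Y_j\in[0,\Lambda],\qquad X_j\in[0,\Lambda^2].$$

A random variable $Z\in[0,1]$ with mean $\mu$ satisfies $\mathbb E\,\mathrm e^{\mu/2-Z}\le1$ and $\mathbb E\,\mathrm e^{Z-2\mu}\le1$. Apply the first inequality to $X_j/\Lambda^2$ and the second to $Y_j/\Lambda$, setting both variables to zero after the process stops. Markov's inequality for the two product supermartingales shows that, with probability at least $1-\delta$,
$$\sum_j\mathbb E_jX_j\le2\sum_jX_j+2\Lambda^2\ln\frac2\delta,\qquad\sum_jY_j\le2\sum_j\bar u_j+\Lambda\ln\frac2\delta.\tag{8}$$
On this event, (7) gives $\sum_jw(N_j)N_j\bar u_j^2\le20\Lambda^2D$.

**Step 4: Cauchy–Schwarz.** The $N_j$ are fewer than $m$ distinct positive integers. Therefore
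$$\sum_j\frac1{w(N_j)N_j}=\sum_j\max\Big\{1,\sqrt{m/N_j}\Big\}\le\sum_{i=1}^m\sqrt{m/i}\le2m .$$
It follows that $\sum_j\bar u_j\le\Lambda\sqrt{40mD}$. Moreover,
$$\ln(m/\alpha)\le\Lambda(1+\ln m)\le\Lambda\sqrt{2m}\le\Lambda\sqrt{mD},\qquad\ln(2/\delta)\le D\le\sqrt{mD}.$$
Substituting into (6) and (8) gives $\ln H_J\le(2+2\sqrt{40})\Lambda\sqrt{mD}\le B(\alpha,m,\delta)$. ∎

## E Proof of Corollary 4.3

Put $H=\exp B(\alpha/2,m,\delta)\ge1$. We first show that a dictionary $S$ of the inexact run with $|S|\le m$ and $\mathrm{tr}(\mathbf K_S^{-1})\le H$ computes every residual to within $\alpha/2$.

Fix $x\notin S$. Let $F(\boldsymbol\beta)=\|\phi_x-\sum_{s\in S}\beta_s\phi_s\|^2$, with minimum $r$ attained at $\boldsymbol\beta^*$. Let $\hat F$ be the same quadratic function written with $\hat{\mathbf K}$. Its minimum is the computed residual $\hat r$. We have $\|\boldsymbol\beta^*\|^2\le H$ and $\|\boldsymbol\beta-\boldsymbol\beta^*\|^2\le H(F(\boldsymbol\beta)-r)$. Hence
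$$|\hat F(\boldsymbol\beta)-F(\boldsymbol\beta)|\le2m\eta\,(1+\|\boldsymbol\beta\|^2)\le2m\eta H\big(3+2(F(\boldsymbol\beta)-r)\big)\le\frac\alpha2+\frac\alpha3\big(F(\boldsymbol\beta)-r\big).$$
Thus $\hat F\ge r-\alpha/2$ everywhere, and $\hat F(\boldsymbol\beta^*)\le r+\alpha/2$. This proves $|\hat r-r|\le\alpha/2$.

Now follow the inexact run. After $j$ examples are stored, let $A_j$ consist of the unstored examples whose computed residual exceeds $\alpha$, provided that $H_j\le H$. If $H_j>H$, set $A_j=\emptyset$.

Computed residuals decrease as the dictionary grows, so these sets are nested. By induction on $j$ and the bound just proved, $j\le m$ and every member of $A_j$ has true residual greater than $\alpha/2$. We therefore have a uniform process with threshold $\alpha/2$. By Appendix D, it ends with $H_J\le H$ with probability at least $1-\delta$. On that event it covers the entire inexact run, and every residual is accurate to within $\alpha/2$. ∎

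## F Proof of Lemma 4.4

### F.1 Technical Lemmas

**Lemma F.1.** *Let $\mathbf A$ be an $R\times D$ standard Gaussian matrix with $D\ge R+2$, and let $\mathbf z$ be independent of $\mathbf A$. The minimum-norm solution of $\mathbf A\mathbf c=\mathbf z$ satisfies*
$$\mathbb E\|\mathbf c\|^2=\frac{\mathbb E\|\mathbf z\|^2}{D-R-1}.$$

*Proof.* We have $\|\mathbf c\|^2=\mathbf z^\top(\mathbf A\mathbf A^\top)^{-1}\mathbf z$. The inverse Wishart matrix $(\mathbf A\mathbf A^\top)^{-1}$ has mean $\mathbf I/(D-R-1)$ (Muirhead, 1982). ∎

Fix a prefix of the order. Let $t_b$ be the number of examples of group $b$ in the prefix. Let $i$ be the least integer in $\{0,\dots,n\}$ such that
$$|\{b:t_b+i\ge d_b\}|<k(i+1).$$
It exists because $G=kn$. Call group $b$ *closed* if $t_b+i\ge d_b$. Otherwise call it *open*, with *deficit* $\Delta_b=d_b-t_b-i\ge1$. These notions depend only on the order and on $(d_b)$.

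**Lemma F.2.** *Almost surely, for every prefix, the span of the prefix contains levels $1,\dots,i$ and the range of $Q_b$ for every closed $b$. If some group is open, then $i<n$. The whole data set spans $\mathcal E$.*

*Proof.* Suppose the span contains levels $1,\dots,i'$, where $i'\le i$. If $t_b+i'\ge d_b$, then the $t_b$ Gaussian vectors of group $b$ and the first $i'$ coordinate vectors almost surely span $\mathbb R^{d_b}$. So the span of the prefix contains the range of $Q_b$.

If $i'<i$, there are at least $k(i'+1)$ such groups. Their shares almost surely span level $i'+1$. Induction from $i'=0$ proves the first claim.

If $i=n$, then all $kn$ groups already qualify at $i'=n-1$, so none is open. For the whole data set, $t_b=N\ge d_b$ for every $b$. Then $i=n$, and the span contains every level and every $V_b$. These spaces span $\mathcal E$. ∎

**Lemma F.3.** *With probability at least $1-1/T_0$ over $(d_b)$, at every proper prefix at most $k/16$ open groups have any given deficit.*

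*Proof.* Fix a prefix and $z\in[N]$. The events $d_b-t_b=z$ are independent over $b$, and each has probability at most $1/(127n)$. The probability that at least $k/16$ of them occur is at most
$$\binom G{k/16}(127n)^{-k/16}\le\Big(\frac{16\mathrm e}{127}\Big)^{k/16}\le\mathrm e^{-k/16}\le T_0^{-3}.$$
Take a union bound over the $T_0$ prefixes and the $N\le T_0$ values of $z$. Open groups with equal deficits have the same value of $d_b-t_b\in[N]$. ∎

### F.2 Constructing a Certificate

Condition on values $(d_b)$ satisfying Lemma F.3, and fix a proper prefix. If the next example belongs to a closed group, it lies in the span of the prefix by Lemma F.2. So suppose that it belongs to an open group. We construct a vector $h$ that is orthogonal to the prefix and has a substantial inner product with this example.

For each open $b$, consider the vectors in $\mathbb R^{d_b}$ whose first $i$ coordinates vanish and which are orthogonal to the $t_b$ Gaussian vectors of group $b$ in the prefix. They form a uniformly distributed $\Delta_b$-dimensional subspace of $\mathbb R^{d_b-i}$. After enlarging the probability space, we may write it as the range of a standard Gaussian matrix $\boldsymbol\Gamma_b$, with rows
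$$\boldsymbol\Gamma_{b,i+1},\dots,\boldsymbol\Gamma_{b,d_b}\in\mathbb R^{\Delta_b}.$$
These matrices are independent of one another, of the $\mathbf g_{b,j}$, and of the Gaussian vector $\boldsymbol\xi$ of the next example.

We seek $\mathbf a_j\in\mathbb R^{kj}$ for $i<j\le n$, and $\mathbf c_b\in\mathbb R^{\Delta_b}$ for open $b$, such that
$$\langle\mathbf g_{b,j},\mathbf a_j\rangle=\begin{cases}0,&b\text{ closed},\\ \langle\boldsymbol\Gamma_{b,j},\mathbf c_b\rangle,&b\text{ open},\end{cases}\qquad i<j\le n.\tag{9}$$

There are fewer than $k(i+1)$ closed groups. Choose a unit vector $\mathbf a_{i+1}$ orthogonal to their vectors $\mathbf g_{b,i+1}$, as a function of those vectors only. Write its first coordinate as $\epsilon\zeta$, so that $|\zeta|\le1/\epsilon$. Prescribe the first coordinate of $\mathbf a_{i+2}$ to be $\zeta$, and that of every later $\mathbf a_j$ to be 0.

Sort the open groups by nondecreasing deficit and split them into batches of $k/4$ groups, the last possibly smaller. For $l\ge2$, Lemma F.3 shows that at most $lk/8\le(l-1)k/4$ open groups have deficit at most $2l$. Hence
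$$\Delta_b\ge2l+1\quad\text{for every $b$ in batch }l\ge2.\tag{10}$$

Determine the unknowns in the order
$$\mathbf a_{i+1},\ \text{batch }1,\ \mathbf a_{i+2},\ \text{batch }2,\ \mathbf a_{i+3},\ \dots,$$
continuing with one list when the other is exhausted. Each unknown after $\mathbf a_{i+1}$ is the minimum-norm solution of those equations (9) in which it is the last unknown, subject to its prescribed first coordinate if it has one.

Every equation is used exactly once, and its Gaussian vectors occur in no other equation. They are therefore independent of everything determined before that equation is used.

### F.3 Bounding the Certificate

Put $\sigma=T_0^3/\epsilon$. A group in batch 1 solves one equation, so
$$\|\mathbf c_b\|=\frac{|\langle\mathbf g_{b,i+1},\mathbf a_{i+1}\rangle|}{\|\boldsymbol\Gamma_{b,i+1}\|}.$$
This is at most the absolute value of a standard Cauchy variable, so it exceeds $\sigma$ with probability at most $1/\sigma$. Thus all of batch 1 has $\|\mathbf c_b\|\le\sigma$, except with probability $T_0^{-2}$.

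Condition on $\mathbf a_{i+1}$ and on such values for batch 1. We show by induction that every unknown has conditional second moment at most $\sigma^2$.

*A group in batch $l\ge2$* solves at most $l$ equations in $\Delta_b$ variables. Each right-hand side has second moment at most $\sigma^2$. By Lemma F.1 and (10),
$$\mathbb E\|\mathbf c_b\|^2\le\frac{l\sigma^2}{\Delta_b-l-1}\le\sigma^2 .$$

*The vector $\mathbf a_{i+1+l}$, for $l\ge1$,* has $D=k(i+1+l)-1$ free coordinates. It solves $R\le k(i+1)-1+lk/4$ equations, so $D-R-1\ge3kl/4-1\ge kl/2$. The prescribed first coordinate adds at most $\epsilon^{-2}$ to the second moment of each right-hand side. The at most $lk/4$ open groups involved add at most $\sigma^2$ each. By Lemma F.1,
$$\mathbb E\|\mathbf a_{i+1+l}\|^2\le\frac1{\epsilon^2}+\frac2{kl}\Big(\frac G{\epsilon^2}+\frac{lk}4\sigma^2\Big)\le\frac{1+2n}{\epsilon^2}+\frac{\sigma^2}2\le\sigma^2 .$$
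This completes the induction.

Let $\mathbf a_j'\in W_j$ be $\mathbf a_j$ without its first coordinate. For open $b$, let $\mathbf y_b'\in V_b$ consist of the last $d_b-n$ coordinates of $\boldsymbol\Gamma_b\mathbf c_b$. Define
$$h=\zeta e_{i+1}+\sum_{j>i}\mathbf a_j'+\sum_{b\text{ open}}\mathbf y_b' .$$
The prescribed first coordinates ensure that $P_j^\top h=0$ for $j\le i$ and $P_j^\top h=\mathbf a_j$ for $j>i$. By (9), $Q_b^\top h=0$ for closed $b$, and $Q_b^\top h=(\mathbf 0,\boldsymbol\Gamma_b\mathbf c_b)$ for open $b$. Hence $h$ is orthogonal to every example of the prefix.

The rows that define $\mathbf y_b'$ were not used in (9), so $\mathbb E\|\mathbf y_b'\|^2\le127n\sigma^2$. Under the same conditioning as above,
$$\mathbb E\|h\|^2\le\sigma^2(1+n+127nG)\le\sigma^2T_0 .$$
We apply Markov's inequality and then remove the conditioning on batch 1. Except with probability $2T_0^{-2}$,
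$$\|h\|^2\le\sigma^2T_0^3=T_0^9/\epsilon^2.\tag{11}$$

### F.4 Bounding the Residual

Let the next example be $\psi/\|\psi\|$, where $\psi=Q_b\boldsymbol\xi$ and $b$ is open. Given everything except $\boldsymbol\xi$, the inner product $\langle h,\psi\rangle$ is a centered Gaussian with standard deviation
$$\|Q_b^\top h\|\ge|\langle\mathbf g_{b,i+1},\mathbf a_{i+1}\rangle| .$$
The inner product on the right is itself a standard Gaussian. Therefore $|\langle h,\psi\rangle|\ge T_0^{-4}$, except with probability $2T_0^{-2}$.

Also $\mathbb E\|\psi\|^2\le n(kn+1)+127n\le T_0$. So $\|\psi\|^2\le T_0^3$, except with probability $T_0^{-2}$.

Combine these estimates with (11). Except with probability $5T_0^{-2}$, the squared distance of the example from the span of the prefix is at least
$$\frac{\langle h,\psi\rangle^2}{\|h\|^2\|\psi\|^2}\ge\epsilon^2T_0^{-20}.$$
A union bound over the $T_0$ prefixes, together with Lemma F.3, completes the proof. ∎

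## G Proof of Theorem 4.5

Take
$$k=16\lceil3\ln m\rceil,\qquad n=\big\lfloor\sqrt{m/(128k)}\big\rfloor,\qquad\epsilon=\alpha^{1/8}.$$
For large $m$ we have $m/2\le T_0\le m$ and $k\ge48\ln T_0$. Since $\alpha\le m^{-80}$, we also have $\epsilon^2T_0^{-20}\ge\sqrt\alpha>\alpha$.

Let $v=\sum_{j=1}^n(-\epsilon)^{n-j}e_j$, so that $\|v\|\ge1$. This vector is orthogonal to $e_{j-1}+\epsilon e_j$ for $j\ge2$, and $|\langle v,\epsilon e_1\rangle|=\epsilon^n$. Write $\mathbf g_{b,1}=(g_b,\mathbf g_b')$ with $g_b\in\mathbb R$. For $\psi=Q_b\boldsymbol\xi$,
$$|\langle v,\psi\rangle|=\epsilon^n|\xi_1g_b|,\qquad\|\psi\|\ge|\xi_1|\,\|\mathbf g_b'\| .$$
By the Cauchy tail bound, $|g_b|/\|\mathbf g_b'\|\le T_0^2$ for all $b$, except with probability $1/T_0$. In that case every normalized example $\phi$ satisfies
$$\langle v,\phi\rangle^2\le T_0^4\,\epsilon^{2n}.\tag{12}$$

For each order, (12) and the conclusions of Lemma 4.4 hold together with probability at least $1-7/T_0$. Averaging over orders, we can fix one outcome of the construction for which they hold for at least a $1-14/m$ fraction of the orders. Add $m-T_0$ orthonormal vectors orthogonal to $\mathcal E$. They are always stored and do not affect the other residuals. Now fix an order in which the examples of $\mathcal E$ appear in one of the good orders.

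**The exact run.** By Lemma 4.4 and induction, ALD stores exactly the examples outside the span of their predecessors. Each of them has residual at least $\sqrt\alpha$. The stored examples in $\mathcal E$ form a basis of $\mathcal E$. By (2) and (12),
$$\lambda_{\min}(\mathbf K_S)\le m^5\alpha^{n/4}\le\alpha^{(n-1)/4}.$$
For large $m$ and a suitable absolute constant $c$, we have $(n-1)/4\ge c\sqrt{m/\ln m}$. This proves the first claim.

**The inexact run.** Let $\hat{\mathbf K}$ be the Gram matrix of the projections of the examples onto $v^\perp$. By (12), it is an $\eta$-perturbation. Its rank is one less than that of $\mathbf K$, so the inexact run stores fewer examples than the exact run.

Consider the first round in which the two runs make different decisions. They hold the same dictionary, and projection cannot increase a residual. So the inexact run discards an example that the exact run stores. The true residual of this example is at least $\sqrt\alpha$. ∎

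## H Proof of Corollary 4.6

The upper bound follows from Lemma 2.1 and Theorem 4.1, with $m=\min\{T,\lfloor\mathrm eT^{2/p}\rfloor\}$ and $\delta=1/T$.

For the lower bound, let $m=\lfloor T^{2/(p+160)}\rfloor-1$ and $a=m^{80}/T$. For large $T$ we have $a\le1/2$. Let $\psi_1,\dots,\psi_m$ be the vectors of Theorem 4.5 for the threshold $m^{-80}$, and let $\omega$ be a unit vector orthogonal to them. The data set consists of the $m$ vectors $\sqrt{1-a}\,\omega+\sqrt a\,\psi_s$ and $T-m$ copies of $\omega$.

All inner products are at least $1-2a\ge0$. The rank is at most $m+1$, and $\lambda_1\le T$. Restricting to $\omega^\perp$ gives
$$\lambda_2\le am=m^{81}/T\le T(m+1)^{-p}.$$
Hence $\lambda_i\le Ti^{-p}$ for all $i$.

With probability $1-m/T$, the first example is $\omega$. The residuals of the other $m$ vectors are then $a$ times those of the $\psi_s$. Since $\alpha=a\,m^{-80}$, ALD stores $\omega$ and the same indices as in Theorem 4.5.

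In any linear combination of these stored vectors, the coefficient of $\omega$ can be chosen to cancel the component along $\omega$. So $\lambda_{\min}(\mathbf K_S)$ is at most $a$ times the corresponding eigenvalue for the $\psi_s$. With probability at least $1-m/T-14/m$, we obtain
$$\chi(S)\ge80c\sqrt{m\ln m}=\Omega\big(T^{1/(p+160)}\big).\qquad∎$$
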